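# Offline Policy Optimization under Realizability Alone: Both Tails of the Detection Function Set the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) from independent transitions when the value class is only assumed to be realizable. Zhou (2023) measures distributional shift by a convex *detection function* $\mathbb D$ of the density ratio. For every $\mathbb D$ satisfying a doubling condition at zero, we determine up to constant factors the minimax regret against policies with $\mathbb E_\mu[\mathbb D(d_\pi/\mu)]\le\sigma$. It is $\gamma^{T(N)}$. Here $N$ is the smaller of the sample size and the inverse realizability error, and $T$ counts the iterations of an explicit map built from the two tails of $\mathbb D$. The regret vanishes if and only if $\mathbb D$ is superlinear at infinity and infinite at zero. Thus every detection function admitted by Zhou's definition fails, while adding a logarithmic barrier to the quadratic one succeeds. If the behavior policy belongs to the policy class, the minimax regret is squared and becomes $\gamma^{2T(N)}$. One bi-level algorithm attains all these rates without knowing $\mathbb D$ and without modeling the density ratio.

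## 1 Introduction

Offline RL learns a policy from a fixed dataset. Guarantees with function approximation usually combine coverage of a comparator policy with either Bellman completeness [5, 6] or a class that realizes the density ratio [7]. Both requirements go well beyond a correctly specified value model.

Zhou [1] proposes a bi-level algorithm intended to dispense with both. Its lower level retains the value functions with small weighted Bellman errors. A detection function $\mathbb D$ controls the weights, and the weight class may be misspecified. Two $n^{-1/2}$ guarantees are stated. One is against all policies whose density ratio is bounded in $L_2(\mu)$ [1, Corollary 4.1]. The other is against the behavior policy, when that policy belongs to the policy class [1, Theorem 4.2].

The first guarantee conflicts with the lower bound of Foster et al. [2], who show that realizability and a bounded density ratio do not suffice. Their obstruction is *over-coverage*: the data contain states that the comparator does not visit. Known positive results under realizability restrict the transition kernel [4] or depend on coefficients that involve the value class [3, 11, 13]. This leaves a question that the detection function makes precise. Which conditions on the density ratio alone permit learning, and at what rate? Further related work is discussed in Appendix D.

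**Our contribution.** We answer this question with matching upper and lower bounds, under both sets of hypotheses in [1].

- Learning is possible exactly when $\mathbb D(x)/x\to\infty$ as $x\to\infty$ and $\mathbb D(0)=\infty$. Under these conditions, the bi-level program succeeds with weights built from the value and policy classes.
- The two tails of $\mathbb D$ determine the minimax regret up to constants. For the symmetrized $\chi^2$ divergence it is $(\log n)^{-\log_4(1/\gamma)}$. For the symmetrized KL divergence it is $\gamma^{\frac12\log^*n}$.
- Putting the behavior policy in the policy class squares the minimax regret, whatever $\mathbb D$ is.
- A mean-square realizability error $\varepsilon_{\mathcal Q}$ has the same effect as limiting the sample size to $1/\varepsilon_{\mathcal Q}$.

To our knowledge, the criterion, the rates and the squaring law are new.

## 2 Preliminaries and Notations

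**Markov decision process.** An MDP has finite but arbitrarily large state and action sets $\mathcal S,\mathcal A$, a kernel $\mathbb P$, rewards in $[0,1]$, a discount factor $\gamma\in(0,1)$ and an initial state $s^0$. Let $\bar V=1/(1-\gamma)$. A policy $\pi$ has return $J(\pi)$, action-value function $q^\pi$ and normalized discounted visitation $d_\pi$. We write
$$f(s,\pi)=\sum_a\pi(a|s)f(s,a),\qquad \mathbb P^\pi f(s,a)=\mathbb E[f(s',\pi)\mid s,a],\qquad \mathcal B^\pi f=r+\gamma\mathbb P^\pi f.$$
For a measure $\rho$, we denote the integral of $f$ by $\rho[f]$.

**Offline RL under function approximation.** The learner receives $n$ independent tuples $(s_i,a_i,r_i,s_i')$, with $(s_i,a_i)$ drawn from an unknown distribution $\mu$. It is given a finite policy class $\Pi$ and a finite class $\mathcal Q$ of functions with values in $[0,\bar V]$. We consider two settings, indexed by $\ell$.

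- Setting $\ell=1$: $\mu$ is arbitrary.
- Setting $\ell=2$: $\mu=d_{\pi_b}$ for some $\pi_b\in\Pi$, as in [1, Theorem 4.2].

**Exploration and coverage.** Given a function $\mathbb D$ and a budget $\sigma>0$, a policy is *covered* if
$$d_\pi\ll\mu\qquad\text{and}\qquad \mu\big[\mathbb D(d_\pi/\mu)\big]\le\sigma .$$
For $\mathbb D(x)=(x-1)^2$, this is the condition $\|d_\pi/\mu\|_{L_2(\mu)}^2\le1+\sigma$ used in [1].

## 3 Bi-Level Policy Optimization with Level-Set Weights

We first define the quantity that governs the rate and then describe the algorithm.

**Step 1: the two tails of a detection function.**

**Definition 3.1.** A detection function is a convex, lower semicontinuous $\mathbb D:[0,\infty)\to[0,\infty]$ such that $\mathbb D(1)=0$, $\mathbb D(2)<\infty$ and, for some $k\ge1$,
$$1+\mathbb D(x/2)\le2^k\big(1+\mathbb D(x)\big)\qquad\text{for all }x\in(0,1].\tag{1}$$

This includes the functions of [1, Definition 3.1], which must be bounded near zero. It also allows logarithmic or polynomial growth at zero, and any growth at infinity, including a hard cap on the ratio.

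For $y\ge1$, define
$$R_+(y)=\sup\{x\ge1:\mathbb D(x)\le xy\},\qquad R_-(y)=\sup\{x\ge1:\mathbb D(1/x)\le y\},$$
and let $F_\pm(y)=yR_\pm(y)$, with $F_\pm(\infty)=\infty$. With a unit budget, a set of $d_\pi$-mass $1/y$ can have $\mu$-mass as small as $1/F_+(y)$. A set of $\mu$-mass $1/y$ can have $d_\pi$-mass as small as $1/F_-(y)$. Set
$$F=F_+\circ F_-,\qquad Y_0=1,\qquad Y_{j+1}=F(Y_j),\qquad T(N)=\min\{j:Y_j\ge N\}.\tag{2}$$
Continuity of $\mathbb D$ at $1$ gives $R_-(1)>1$. Hence $Y_j\to\infty$ and $T(N)$ is finite.

**Step 2: the weight class.** Let $\varepsilon_{\mathcal Q}\in[0,1]$ be the realizability error in Assumption 1 below. Put
$$N=\min\{n,1/\varepsilon_{\mathcal Q}\},\qquad\lambda=N^{1/8}.$$
The class $\Omega$ consists of the functions
$$\tau=\omega\cdot\mathbf 1\{q_1-q_2>u\},\qquad q_1,q_2\in\mathcal Q,\quad u\in\mathbb R,$$
where either $\omega\equiv1$ or $\omega=\min\{1,\pi_1/(\lambda\pi_2)\}$ with $\pi_1,\pi_2\in\Pi$. We set $\omega=1$ where $\pi_2=0$. Building tests from pairs of candidate value functions is an idea of Xie and Jiang [4].

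**Step 3: policy optimization.** We use the program of [1] with this weight class and with the uncertainty-control constraint removed:
$$\begin{aligned}
&\text{(Upper level)}&&\widehat\pi\in\arg\max_{\pi\in\Pi}\ \underline q^\pi(s^0,\pi),\\
&\text{(Lower level)}&&\underline q^\pi\in\arg\min_{q\in\mathcal Q_n(\pi)}q(s^0,\pi),
\end{aligned}\tag{3}$$
where
$$\mathcal Q_n(\pi)=\Big\{q\in\mathcal Q:\ \sup_{\tau\in\Omega}\Big|\frac1n\sum_{i=1}^n\tau(s_i,a_i)\big(r_i+\gamma q(s_i',\pi)-q(s_i,a_i)\big)\Big|\le\frac{\bar V}{2}N^{-1/4}\Big\}.$$
A policy with an empty confidence set is given the value $-\infty$. The algorithm does not use $\mathbb D$, $\sigma$ or $\ell$.

## 4 Information-Theoretic Results

**Assumption 1 (Realizability).** For each $\pi\in\Pi$ there is $\widetilde q^\pi\in\mathcal Q$ with
$$\rho\big[(\widetilde q^\pi-\mathcal B^\pi\widetilde q^\pi)^2\big]\le\varepsilon_{\mathcal Q}\qquad\text{for every }\rho\in\{\mu\}\cup\{d_{\pi'}:\pi'\in\Pi\}.$$

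This is [1, Assumption 1], with $\mu$ included among the distributions $\rho$.

**Assumption 2 (Class size).** $\log|\Pi|+\log|\mathcal Q|\le3n^{1/3}$.

Throughout, $c$, $C$ and the constants in $\asymp$ and $O(\cdot)$ depend only on $\gamma$, $\mathbb D$ and $\sigma$.

**Theorem 4.1 (Regret guarantee).** *Under Assumptions 1 and 2, in setting $\ell\in\{1,2\}$, the output of (3) satisfies, for every covered $\pi\in\Pi$,*
$$\mathbb E\big[J(\pi)-J(\widehat\pi)\big]\le C\gamma^{\ell T(N)}.$$

**Theorem 4.2 (Matching lower bound).** *Fix a detection function $\mathbb D$, $\sigma>0$, $\gamma\in(0,1)$ and $\ell\in\{1,2\}$. For all $n\ge1$ and $\varepsilon_{\mathcal Q}\in[0,1]$, there are classes with $|\Pi|\le3$ and $|\mathcal Q|\le6$, and a family of two-action instances in setting $\ell$, such that:*

1. *Assumption 1 holds, every policy in $\Pi$ is covered, and $\mu$ is the visitation of a stationary behavior policy.*
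2. *Every learner, even one allowed to output policies outside $\Pi$, has on some instance*
$$\mathbb E\Big[\max_{\pi\in\Pi}J(\pi)-J(\widehat\pi)\Big]\ge c\,\gamma^{\ell T(N)}.$$

*For $\ell=2$, the behavior policy is the same in all instances.*

Let $\mathfrak R_\ell$ be the minimax expected regret against covered policies in $\Pi$, in setting $\ell$ under Assumption 1, for the worst classes allowed by Assumption 2. The two theorems give
$$\boxed{\ \mathfrak R_\ell\asymp\gamma^{\,\ell\,T(\min\{n,\,1/\varepsilon_{\mathcal Q}\})}\ }\tag{4}$$

**Corollary 4.1 (Which detection functions permit learning).** *In either setting, $\mathfrak R_\ell\to0$ as $N\to\infty$ if and only if*
$$\lim_{x\to\infty}\mathbb D(x)/x=\infty\qquad\text{and}\qquad\mathbb D(0)=\infty .$$
*Otherwise $\mathfrak R_\ell\asymp1$, for every fixed $\sigma>0$.*

**Corollary 4.2 (The value of modeling the behavior policy).** *For every detection function, $\mathfrak R_2\asymp\mathfrak R_1^2$.*

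The lower bound for $\ell=1$ already uses data generated by a policy. The improvement in Corollary 4.2 therefore comes from that policy's membership in $\Pi$.

**Why both tails matter.** Suppose a candidate passes all the tests but has error $e$ on a set that the comparator visits. The right tail of $\mathbb D$ ensures that the data contain this set. The test on the set then forces an error of about $e/\gamma$ at its observed successors. The left tail ensures that the comparator visits those successors, so the argument can be repeated. Each repetition applies $F$ once to the inverse mass of the set. About $T(N)$ repetitions are statistically visible, and errors are bounded, so $e\lesssim\gamma^{T(N)}$.

**Why the rate is squared.** When $\mu=d_{\pi_b}$, the observed successors also occur as data states. When $\pi_b\in\Pi$, a weight in $\Omega$ converts the behavior policy's actions at those states into the comparator's. This gives a second Bellman step for each application of $F$. Theorem 4.2 shows that no method gains a third.

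**Consequences for [1].** Every detection function in [1, Definition 3.1] has $\mathbb D(0)<\infty$, and so has minimax regret of constant order. In particular, [1, Corollary 4.1] cannot hold as stated for any $L_2$ radius above one, even with a known behavior policy in $\Pi$. The step that fails is [1, Lemma E.3]. It uses equality in the Cauchy–Schwarz inequality, which requires the weight class to contain a multiple of the Bellman residual.

Our results do not contradict the guarantee against the behavior policy itself [1, Theorem 4.2]. They show that its rate cannot be extended to the covered class for any $\sigma>0$.

### 4.1 An Application to Standard Divergences

The table evaluates (4). Here $\log^*$ is the iterated logarithm, and $\mathfrak R_2$ is the square of the last column.

| Coverage condition | $\mathbb D(x)$ | Order of $\mathfrak R_1$ |
|---|---|---|
| $\chi^2$, KL, Hellinger, or ratio at most $2$ | finite at $0$ | $1$ |
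| Reverse KL | $x-1-\log x$ | $1$ |
| Symmetrized KL | $(x-1)\log x$ | $\gamma^{\frac12\log^*N}$ |
| $\chi^2$ plus reverse KL | $x(x-1)-\log x$ | $\gamma^{\log^*N}$ |
| Symmetrized $\chi^2$ | $(x-1)^2(1+1/x)$ | $(\log N)^{-\log_4(1/\gamma)}$ |
| Moments of orders $p>1$ and $-r<0$ | $\asymp x^p$ at $\infty$, $\asymp x^{-r}$ at $0$ | $(\log N)^{-\log_b(1/\gamma)}$ |

In the last row,
$$b=\frac p{p-1}\cdot\frac{r+1}r .$$
If the right tail is replaced by a hard cap of at least $2$, then $b=(r+1)/r$. Thus a bounded density ratio, together with a bound on any one negative moment, gives consistency but no polynomial rate.

## 5 Conclusion

Under realizability alone, a detection function must control over-coverage as well as under-coverage. Its two tails then determine the minimax regret, which a bi-level program attains adaptively.

The results have limitations. They concern independent transitions, so the lower bound does not apply to complete trajectories. Condition (1) excludes superpolynomial growth at zero. We have not optimized the dependence of the constants on $\gamma$ and $\sigma$, and we make no claim of computational efficiency.

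## References

[1] W. Zhou. Bi-level offline policy optimization with limited exploration. NeurIPS, 2023. arXiv:2310.06268.

[2] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi, Y. Xu. Offline reinforcement learning: Fundamental barriers for value function approximation. COLT, 2022. arXiv:2111.10919.

[3] Z. Jia, A. Rakhlin, A. Sekhari, C.-Y. Wei. Offline reinforcement learning: Role of state aggregation and trajectory data. COLT, 2024. arXiv:2403.17091.

[4] T. Xie, N. Jiang. Batch value-function approximation with only realizability. ICML, 2021.

[5] J. Chen, N. Jiang. Information-theoretic considerations in batch reinforcement learning. ICML, 2019.

[6] T. Xie, C.-A. Cheng, N. Jiang, P. Mineiro, A. Agarwal. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.

[7] W. Zhan, B. Huang, A. Huang, N. Jiang, J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. COLT, 2022.

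[8] N. Jiang, J. Huang. Minimax value interval for off-policy evaluation and policy optimization. NeurIPS, 2020.

[9] A. Zanette, M. J. Wainwright. Bellman residual orthogonalization for offline reinforcement learning. NeurIPS, 2022.

[10] H. Liu, B. Snyder, C.-Y. Wei. On the complexity of offline reinforcement learning with $Q^\star$-approximation and partial coverage. arXiv:2602.12107.

[11] X. Li, N. Jiang. Q-MMR: Off-policy evaluation via recursive reweighting and moment matching. arXiv:2605.06474.

[12] L. van der Laan, N. Kallus. Fitted Q-evaluation without Bellman completeness via occupancy weighting. arXiv:2512.23805.

[13] L. van der Laan, V. Syrgkanis, N. Kallus. Model selection for off-policy evaluation via Bellman tournaments. arXiv:2610.35748.

[14] V. Tkachuk, G. Weisz, C. Szepesvári. Trajectory data suffices for statistically efficient learning in offline RL with linear $q^\pi$-realizability and concentrability. NeurIPS, 2024.

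[15] Y. Zhao, X. Qin. Safe to switch: Target-covered off-policy evaluation via policy replacement. arXiv:2612.28655.

[16] J. M. Robins, Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine, 1997.

---

# Supplementary Material

## A Proof of Theorem 4.1

If $F$ is infinite at some finite point, then $T$ is bounded and the theorem is trivial. We therefore assume that $F$ is finite on $[1,\infty)$.

Fix a covered $\pi\in\Pi$. Write $d=d_\pi$, $\Gamma=\gamma^\ell$ and $K_0=2(1+\sigma)/\gamma$. Define
$$\rho(s,a)=\begin{cases}\mu(s,a),&\ell=1,\\ \mu(s)\pi(a|s),&\ell=2,\end{cases}\qquad\qquad\nu[f]=\rho[\mathbb P^\pi f].$$

### A.1 Growth of the iterates

**Lemma A.1.** *Let $\alpha=1+1/(k+1)$.*

1. *$F(by)\ge\frac12b^\alpha F(y)$ for all $b,y\ge1$.*
2. *For each $A\ge1$ there is $j_1$ with $Y_{j+j_1}\ge AY_j^A$ for all $j$. Also, $T(N)=O(\log\log N)$ as $N\to\infty$.*
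3. *Let $K\ge1$, $z_0=1$ and $z_{j+1}=K^{j+1}F(z_j)$. There is $j_0$ with $K^jz_j\le Y_{j+j_0}$ for all $j$.*

*Proof.* If $\mathbb D(1/x)\le y$, then (1) gives $\mathbb D(1/(2x))\le2^{k+1}y$. Hence $R_-(2^{k+1}y)\ge2R_-(y)$. Iterating gives $F_-(by)\ge b'F_-(y)$ with $b'=\max\{1,b^\alpha/2\}$. Since $R_+$ is nondecreasing, $F_+(b'z)\ge b'F_+(z)$. This proves part 1.

In particular, $Y_{j+1}\ge Y_j^\alpha/2$. Since $Y_j\to\infty$, we eventually have $Y_j\ge2$ and $Y_{j+1}\ge Y_j^{(1+\alpha)/2}$. Part 2 follows.

For part 3, put $a=2(k+1)$ and $B=(2K)^{k+1}$, and choose $j_0$ with $Y_{j_0}\ge B^a$. We show by induction that $Y_{j+j_0}\ge B^{j+a}z_j$. By part 1,
$$Y_{j+1+j_0}\ge\tfrac12B^{\alpha(j+a)}F(z_j)=B^{j+1+a}\,\frac{(2K)^{k+1+j}}{2K^{j+1}}\,z_{j+1}\ge B^{j+1+a}z_{j+1}.$$
Since $B\ge K$, the claim follows. ∎

### A.2 Change of measure

**Lemma A.2.** *If $y\ge1$ and $E\subseteq\mathcal S\times\mathcal A$ has $\mu(E)\le1/F(y)$, then $d(E)$, $\rho(E)$ and $\nu(E)$ are all at most $K_0/y$.*

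*Proof.* We use the usual truncation argument for $f$-divergences. Where $d/\mu>R_+(z)$, we have $\mathbb D(d/\mu)>z\,d/\mu$. That set therefore has $d$-mass at most $\sigma/z$. Taking $z=F_-(y)$ gives
$$d(E)\le R_+(z)\mu(E)+\frac\sigma z\le\frac{1+\sigma}{F_-(y)}.\tag{A.1}$$

Next, $\rho[\mathbb D(d/\rho)]\le\sigma$. For $\ell=2$ this follows from Jensen's inequality, because $d/\rho=d(s)/\mu(s)$ is the $\pi_b(\cdot|s)$-average of $d(s,a)/\mu(s,a)$. Where $d/\rho<1/R_-(y)$, we have $\mathbb D(d/\rho)>y$. Thus, for $0\le f\le1$,
$$\rho[f]\le R_-(y)\,d[f]+\sigma/y .$$
Apply this to $f=\mathbf 1_E$ and to $f=\mathbb P^\pi\mathbf 1_E$. The flow equation for $d$ gives $d[\mathbb P^\pi\mathbf 1_E]\le d(E)/\gamma$, and (A.1) completes the proof. ∎

### A.3 Propagation of errors

Take $K=10K_0/\Gamma^2$ in Lemma A.1(3), and let $z_j$ and $j_0$ be as given there.

**Lemma A.3.** *Let $h\ge1$ be an integer and let $g:\mathcal S\times\mathcal A\to[-1,1]$. Suppose that*
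$$\mu[(g-u)_+]\le\frac1{Y_{h+j_0}}+\nu[(g-u/\Gamma)_+]\qquad\text{for all }u\ge0.\tag{A.2}$$
*Then $d[g_+]\le6K_0\Gamma^{h-1}$.*

*Proof.* For $j\ge0$, let $v_j=\Gamma^{h-j}(1+2^{-j})$ and $E_j=\{g\ge v_j\}$. The set $E_j$ is empty for $j\ge h$. At a point of $E_j$, the largest $i$ with $g\ge v_i$ satisfies $g<v_{i+1}$. Hence
$$(g-v_j)_+\le\sum_{i\ge j}v_{i+1}\mathbf 1_{E_i}\le2\sum_{i\ge j}\Gamma^{h-i-1}\mathbf 1_{E_i}.\tag{A.3}$$

We prove by downward induction that $\mu(E_j)\le1/F(z_j)$. This is clear for $j\ge h$. Let $j<h$, and suppose it holds for all $i>j$. Lemma A.2 gives $\nu(E_i)\le K_0/z_i$ for these $i$.

Apply (A.2) at $u=\Gamma v_{j+1}$, so that $v_j-u=\Gamma^{h-j}2^{-j-1}$. Lemma A.1(3) gives $1/Y_{h+j_0}\le\Gamma^h/z_h$. Also, $z_{i+1}\ge(2/\Gamma)z_i$. By (A.3),
$$\Gamma^{h-j}2^{-j-1}\mu(E_j)\le\frac{\Gamma^h}{z_h}+2K_0\sum_{i>j}\frac{\Gamma^{h-i-1}}{z_i}\le\frac{5K_0\Gamma^{h-j-2}}{z_{j+1}}.$$
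Therefore $\mu(E_j)\le K^{j+1}/z_{j+1}=1/F(z_j)$, which completes the induction.

Lemma A.2 now gives $d(E_i)\le K_0/z_i$ for every $i$. Using (A.3) with $j=0$,
$$d[g_+]\le2\Gamma^h+2K_0\sum_{i\ge0}\frac{\Gamma^{h-i-1}}{z_i}\le6K_0\Gamma^{h-1}.\qquad∎$$

### A.4 Proof of Theorem 4.1

Take $j_1$ from Lemma A.1(2) with $A=4K_0\ge8$, and set
$$h=T(N)-j_0-2j_1-2,\qquad y=4K_0Y_{h+j_0}.$$
We may assume that $h\ge1$ and $N\ge2^{20}$, since otherwise $T(N)$ is bounded by a constant. Then $y\le Y_{h+j_0+j_1}$, so
$$F(y)^8\le Y_{h+j_0+2j_1+1}=Y_{T(N)-1}<N.$$
In particular, $y\le F(y)\le\lambda$.

**Concentration.** Fix the policy and value function being tested, and fix $q_1,q_2,\omega$. Consider the supremum over $u$ of the deviation of the empirical weighted Bellman error from its mean. The summands lie in $[-\bar V,\bar V]$.

By symmetrization, sorting the sample by $q_1-q_2$, and Doob's $L_2$ inequality, this supremum has expectation at most $4\bar V/\sqrt n\le\bar Vn^{-1/4}/8$. By the bounded-differences inequality and a union bound, all these suprema are at most $\bar VN^{-1/4}/4$ outside an event of probability
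$$2|\Pi|^3|\mathcal Q|^3e^{-\sqrt n/128}=O(1/n).$$
We work outside that event.

For every $\pi'\in\Pi$, the population weighted errors of $\widetilde q^{\pi'}$ are at most $\sqrt{\varepsilon_{\mathcal Q}}\le\bar VN^{-1/4}/4$ in absolute value. Hence $\widetilde q^{\pi'}\in\mathcal Q_n(\pi')$. Put $g=(\widetilde q^\pi-\underline q^\pi)/\bar V$. Subtracting the population errors of these two functions gives
$$\big|\mu[\tau(g-\gamma\mathbb P^\pi g)]\big|\le N^{-1/4}\qquad\text{for all }\tau\in\Omega.\tag{A.4}$$

**One Bellman step.** For every $u$, we have pointwise
$$(g-u)_+\le\mathbf 1\{g>u\}(g-\gamma\mathbb P^\pi g)+\gamma\,\mathbb P^\pi(g-u/\gamma)_+.\tag{A.5}$$
Integrating against $\mu$ and using (A.4),
$$\mu[(g-u)_+]\le N^{-1/4}+\gamma\,\mu\big[\mathbb P^\pi(g-u/\gamma)_+\big].\tag{A.6}$$
Since $N^{-1/4}\le1/y$, this proves (A.2) for $\ell=1$.

**A second Bellman step.** Let $\ell=2$. The flow equation for $\mu=d_{\pi_b}$ gives $\gamma\mu[\mathbb P^\pi f]\le\rho[f]$ for $f\ge0$. The last term of (A.6) is therefore at most $\rho[(g-u/\gamma)_+]$.

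The weight $\omega=\min\{1,\pi/(\lambda\pi_b)\}$ satisfies $\lambda\omega\mu=\min\{\lambda\mu,\rho\}$. This measure differs from $\rho$ only on $E=\{\rho>\lambda\mu\}$. Since $\mu(E)\le1/\lambda\le1/F(y)$, Lemma A.2 gives $\rho(E)\le K_0/y$. By (A.4), for every $u'$,
$$\rho\big[\mathbf 1\{g>u'\}(g-\gamma\mathbb P^\pi g)\big]\le\lambda N^{-1/4}+\frac{2K_0}y\le\frac{1+2K_0}y.$$
Integrate (A.5) at threshold $u/\gamma$ against $\rho$, and substitute the result into (A.6). This gives
$$\mu[(g-u)_+]\le\frac{2+2K_0}y+\nu[(g-u/\gamma^2)_+].$$
Since $2+2K_0\le4K_0$, this proves (A.2) for $\ell=2$.

**Pessimism.** Telescoping gives $J(\pi')-q(s^0,\pi')=\bar V\,d_{\pi'}[\mathcal B^{\pi'}q-q]$ for every $q$. Hence $|\widetilde q^{\pi'}(s^0,\pi')-J(\pi')|\le\bar V\sqrt{\varepsilon_{\mathcal Q}}$. By (3),
$$J(\widehat\pi)+\bar V\sqrt{\varepsilon_{\mathcal Q}}\ge\underline q^{\widehat\pi}(s^0,\widehat\pi)\ge\underline q^\pi(s^0,\pi).$$
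Since $d(s^0,a)\ge(1-\gamma)\pi(a|s^0)$, Lemma A.3 yields
$$J(\pi)-J(\widehat\pi)\le\bar Vg(s^0,\pi)+2\bar V\sqrt{\varepsilon_{\mathcal Q}}\le6K_0\bar V^2\Gamma^{h-1}+2\bar VN^{-1/2}.$$
The first term is $O(\Gamma^{T(N)})$. Since $T(N)=O(\log\log N)$, so are the second term and the contribution of the exceptional event. ∎

## B Proof of Theorem 4.2

We construct a small latent MDP that depends on a sign $\theta\in\{\pm1\}$, and then hide pairs of its states in large random blocks. Hiding states of equal value in this way is due to Foster et al. [2], who also use a nested construction. Jia et al. [3] develop it into a general reduction. Our task is to choose the levels so that both tails of $\mathbb D$ are respected while each level reduces the value gap by essentially only $\gamma^\ell$.

We use rewards in $[-1,1]$. The map $r\mapsto(1+r)/2$ restores the range $[0,1]$ and halves all regrets and Bellman residuals.

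### B.1 The construction

**Parameters.** Let $L=T(N)+2$ and $y_0=x_1=y_1=x_2=1$. For $t\ge2$, let
$$y_t=\min\{F_-(x_t),N\},\qquad x_{t+1}=\min\{F_+(y_t),N\}.$$
Then $x_{t+2}=\min\{Y_t,N\}$, so $x_L=N$. For $1\le t\le L$,
$$1\le x_t/y_{t-1}\le R_+(y_{t-1}),\qquad1\le y_t/x_t\le R_-(x_t).\tag{B.1}$$

Let $\Lambda=2^{11}/((1-\gamma)\gamma^5)$. Let $\epsilon>0$ be sufficiently small; every requirement on it below depends only on $\gamma,\mathbb D,\sigma$. Define
$$u_t=\frac{\Lambda^t\epsilon^{t+k}}{x_t},\qquad m_t=\frac{\epsilon^{t+k+1}}{y_t},\qquad\kappa_t=2^{-t-6}.$$
These satisfy $m_t\le u_t$, $u_{t+1}\le\Lambda\epsilon u_t$ and $m_{t+1}\le\epsilon m_t$.

Finally, set $\eta_L=1/4$ and $V_L=1/2$, and define recursively
$$\eta_t=\frac{1-\kappa_t}{1+\kappa_t}\eta_{t+1},\qquad V_{t-1}=[\gamma(1-\kappa_t)]^\ell V_t .$$
Put $a_t=V_t/(1-2\kappa_t)$ and $v=\gamma^\ell a_2$. Since $\sum_{t\ge2}\kappa_t\le2^{-7}$, for $2\le t\le L$ we have
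$$\tfrac15\le\eta_t\le\tfrac14,\qquad(1-4\kappa_t)\gamma^\ell a_t\le V_{t-1}\le\gamma^\ell a_t,\qquad v\ge\tfrac14\gamma^{\ell(L-1)}.\tag{B.2}$$

**States.** The latent MDP has an initial state $s^0$, an absorbing state $\bot$ and *feeders* $\mathsf f_1,\dots,\mathsf f_L$. For $2\le t\le L$, it has a *gate* $\mathsf g_t$, a *planted* state $\mathsf p_t$, a *decoy* $\mathsf c_t$ and an *exit* $\mathsf e_t$.

The two settings differ in the gate. For $\ell=1$, the gate and the planted state are the same state, $\mathsf g_t=\mathsf p_t$. For $\ell=2$, they are distinct.

**Transitions.** The actions are $0$ and $1$. From $s^0$, either action leads to $\mathsf f_t$ with probability $2u_t$, and to $\bot$ otherwise. Everywhere else, action $0$ leads to $\bot$. Action $1$ acts as follows, with all unlisted probability going to $\bot$.

| State | Successor under action $1$ |
|---|---|
| $\mathsf f_1$ | $\mathsf g_2$ |
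| $\mathsf f_t$, $t\ge2$ | $\mathsf c_t$ |
| $\mathsf g_t$, when $\ell=2$ | $\mathsf p_t$ |
| $\mathsf p_t$ | $\mathsf e_t$ with probability $\frac12+\theta\eta_t$ |
| $\mathsf c_t$, $t<L$ | $\mathsf g_{t+1}$ with probability $1-\kappa_t$; $\mathsf e_t$ with probability $\kappa_t(\frac12-\theta\eta_t)$ |
| $\mathsf c_L$ | same law as from $\mathsf p_L$ |

**Rewards.** The only nonzero rewards are $r(\mathsf f_1,0)=\gamma v/2$ and, for $t\ge2$,
$$r(\mathsf f_t,0)=2V_t,\qquad r(\mathsf e_t,1)=a_t,\qquad r(\mathsf e_t,0)=-a_t .$$

**Comparators.** For $\vartheta\in\{\pm1\}$, the policy $\pi_\vartheta$ is uniform at $s^0$ and $\bot$. It plays action $1$ with probability

- $1-\kappa_t$ at $\mathsf g_t,\mathsf p_t,\mathsf c_t,\mathsf e_t$;
- $m_t/(2u_t)$ at $\mathsf f_t$, for $t\ge2$;
- $\frac{3+\vartheta}4\cdot m_1/(2u_1)$ at $\mathsf f_1$.

**Behavior policy.** The policy $\pi_b$ is uniform except at the gates. At $\mathsf g_t$, it plays action $1$ with probability $\beta_t$. For $\mu=d_{\pi_b}$,
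$$\mu(\mathsf c_t,1)=\tfrac12(1-\gamma)\gamma^2u_t,\qquad\mu(\mathsf g_t)\ge\tfrac14(1-\gamma)\gamma^3u_{t-1},\qquad\mu(\mathsf p_t,1)=\beta_t(\gamma/2)^{\ell-1}\mu(\mathsf g_t).$$
The masses $\mu(\mathsf c_t,1)$ and $\mu(\mathsf g_t)$ depend on neither $\theta$ nor the $\beta$'s. Choose $\beta_t$ so that
$$\mu(\mathsf p_t,1)=\kappa_t\,\mu(\mathsf c_t,1).\tag{B.3}$$
Then $\beta_t$ is independent of $\theta$, and $\beta_t\le\Lambda\epsilon/\gamma^2\le1/2$.

Let $\Pi=\{\pi_{+1},\pi_{-1}\}$ for $\ell=1$, and add $\pi_b$ for $\ell=2$.

**Hiding the states.** Replace each pair $\{\mathsf p_t,\mathsf c_t\}$ by a block $X_t$ of $2S$ states, split into a planted half and a decoy half. A transition into a latent state becomes a uniform draw from its half. An instance is specified by $\theta$ and the splits. Values and density ratios equal those of the latent MDP.

Every policy in $\Pi$ is constant on each block, so $\Pi$ does not depend on the splits. For $\ell=1$, the behavior policy does depend on them.

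### B.2 Realizability

**Lemma B.1.** *For each $\pi\in\Pi$, the function $q^\pi$ does not depend on the splits. Hence a single class of at most six functions realizes all instances exactly.*

*Proof.* It suffices to show that $q^\pi(\mathsf p_t,\cdot)=q^\pi(\mathsf c_t,\cdot)$. This is immediate for action $0$ and for $t=L$.

Under either comparator, the exit $\mathsf e_t$ has value $(1-2\kappa_t)a_t=V_t$. Therefore
$$q^\pi(\mathsf p_t,1)=\gamma V_t(\tfrac12+\theta\eta_t),\qquad q^\pi(\mathsf g_t,\pi)=V_{t-1}(\tfrac12+\theta\eta_t).\tag{B.4}$$
For $t<L$, the identity $(1-\kappa_t)\eta_{t+1}=(1+\kappa_t)\eta_t$ gives
$$q^\pi(\mathsf c_t,1)=\gamma V_t\big[(1-\kappa_t)(\tfrac12+\theta\eta_{t+1})+\kappa_t(\tfrac12-\theta\eta_t)\big]=\gamma V_t(\tfrac12+\theta\eta_t).$$
Under $\pi_b$, all exits have value zero, so $q^{\pi_b}$ vanishes on the blocks. ∎

Let $\mathcal Q$ be this class.

### B.3 Coverage

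**Lemma B.2.** *For sufficiently small $\epsilon$, both comparators are covered in every instance.*

*Proof.* Let $d$ be the visitation of either comparator. Say that a latent state-action pair has *rank* $t$ if its masses satisfy
$$\Lambda^{-t}u_t\le\mu\le u_t,\qquad\Lambda^{-t}m_t\le d\le m_{t-1}.\tag{B.5}$$
Every visit to a state other than $\bot$ occurs by time five, and $(1-\gamma)\gamma^5\kappa_t/16\ge\Lambda^{-t}$. The following pairs therefore have rank $t$, whenever they exist.

- **$(\mathsf f_t,1)$, $(\mathsf c_t,\cdot)$ and $(\mathsf g_{t+1},0)$.** These are reached only through $(\mathsf f_t,1)$. That pair has probability $u_t$ under $\pi_b$, and probability in $[m_t/2,m_t]$ under the comparator. Conditional on it, each listed pair has probability at least $1/8$ and $\kappa_t/4$, respectively.
- **$(\mathsf g_t,1)$, $(\mathsf e_t,\cdot)$ and, for $\ell=2$, $(\mathsf p_t,\cdot)$.** By (B.3), their $\mu$-masses lie between $\gamma\mu(\mathsf p_t,1)/8$ and $u_t$. The comparator reaches each with probability between $\kappa_tm_{t-1}/16$ and $m_{t-1}$. At the exit, the upper bound uses $\frac34(m_{t-1}+m_t)\le m_{t-1}$.

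This assigns at most nine pairs to each rank. We bound the contribution $\mu\,\mathbb D(d/\mu)$ of a pair of rank $t$.

If $d\ge\mu$, then (B.5) and (B.1) give $d/\mu\le x_t/y_{t-1}\le R_+(y_{t-1})$. By convexity and lower semicontinuity, $\mathbb D(d/\mu)\le y_{t-1}d/\mu$. Hence
$$\mu\,\mathbb D(d/\mu)\le m_{t-1}y_{t-1}=\epsilon^{t+k}.$$

If $d<\mu$, then $d/\mu\ge x_t/(by_t)$ with $b=\Lambda^{2t}/\epsilon$. By (B.1), $\mathbb D(x_t/y_t)\le x_t$. Since $\mathbb D$ is nonincreasing on $(0,1]$, iterating (1) gives
$$\mu\,\mathbb D(d/\mu)\le u_t(2b)^k(1+x_t)\le2^{k+1}(\Lambda^{2k+1}\epsilon)^t.$$

It remains to consider $s^0$, $\bot$ and the pairs $(\mathsf f_t,0)$. At $s^0$, the ratio is $1$. At $(\mathsf f_t,0)$, it lies in $[1,2]$, and the contribution is at most $u_t\mathbb D(2)$. Both masses of $\bot$ lie in $[\gamma(1-2\sum_tu_t),\gamma]$, so the ratio there tends to $1$ as $\epsilon\to0$.

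The total contribution thus tends to zero with $\epsilon$, uniformly in $L$ and $N$. Finally, $\mu$ has full support, so $d\ll\mu$. ∎

### B.4 Indistinguishability

If $N=n$, we use the instances above.

If $N=1/\varepsilon_{\mathcal Q}<n$, we keep $\Pi$ and $\mathcal Q$ but change one transition. The pair $(\mathsf c_L,1)$ now leads to $\mathsf e_L$ with probability $\kappa_L(\frac12-\theta\eta_L)$, and to $\bot$ otherwise. The functions in Lemma B.1 then violate their Bellman equations only at this pair, and by at most $1$. The pair has mass at most $u_L\le1/N=\varepsilon_{\mathcal Q}$ under $\mu$ and under every policy in $\Pi$. Thus Assumption 1 holds. The proof of Lemma B.2 is unchanged.

Draw the splits uniformly and independently. Let $\mathbf P_\theta$ be the resulting law of the dataset.

**Lemma B.3.** *In both cases, for sufficiently large $S$, $\mathrm{TV}(\mathbf P_{+1},\mathbf P_{-1})\le3\Lambda^2\epsilon^3$.*

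*Proof.* Consider a *merged* transition, in which each state of $X_t$ is reported only as $X_t$. For $t<L$, equation (B.3) shows that the probability of $(X_t,1,\mathsf e_t)$ is
$$\mu(\mathsf p_t,1)(\tfrac12+\theta\eta_t)+\kappa_t\mu(\mathsf c_t,1)(\tfrac12-\theta\eta_t)=\mu(\mathsf p_t,1).$$
The same holds for $(X_t,1,\bot)$. Consequently $\mu(\mathsf e_t)$ is also independent of $\theta$.

In the modified instances, this calculation applies at $t=L$ too, so the two merged laws coincide. In the original instances, the sign affects only the successor of $(X_L,1)$ and the division of mass between $\mathsf e_L$ and $\bot$. The merged laws then differ in total variation by at most
$$\mu(X_L,1)+\max_\theta\mu(\mathsf e_L)\le2u_L.$$
In both cases, the laws of the $n$ merged transitions differ by at most $2Nu_L\le2\Lambda^2\epsilon^3$. Here we used $L\ge2$, $k\ge1$ and $\Lambda\epsilon\le1$.

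The actual dataset contains at most $2n$ draws of block states. Given the latent data and the splits, these draws are independent and uniform on their halves. The probability of any repetition is at most $2n^2/S$.

Condition on the latent data and on no repetition, and average over the splits. By symmetry, the draws form a uniform tuple of distinct states from the indicated blocks. This law depends only on the merged data. Therefore
$$\mathrm{TV}(\mathbf P_{+1},\mathbf P_{-1})\le2\Lambda^2\epsilon^3+4n^2/S.\qquad∎$$

### B.5 Proof of Theorem 4.2

Part 1 follows from Lemmas B.1 and B.2 and the first paragraphs of Section B.4. We prove part 2.

Let $J_0$ be the return from playing action $0$ at every feeder. The optimal value at $\mathsf g_t$ is $\gamma^\ell a_t(\frac12+\theta\eta_t)$. By (B.2), the optimal value at $\mathsf c_t$ is at most $2V_t$. Action $0$ is therefore optimal at $\mathsf f_t$ for $t\ge2$.

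For any output policy $\widehat\pi$, let $\widehat m\in[0,2u_1]$ be the probability that it reaches $\mathsf f_1$ and plays action $1$. This number is determined by $\widehat\pi$ alone. On every instance,
$$J(\widehat\pi)\le J_0+\gamma^2v\,\theta\eta_2\,\widehat m.$$

The comparator has nonnegative value at each decoy. By (B.2) and (B.4),
$$J(\pi_\theta)\ge J_0+\gamma^2v\,\frac{3+\theta}4\,m_1(\theta\eta_2-4\kappa_2)-2\sum_{t\ge2}m_tV_t.$$
We have $m_t\le\epsilon^{t-1}m_1$ and $V_t\le(4/\gamma^2)^{t-1}v$. For small $\epsilon$, it follows that $2\sum_{t\ge2}m_tV_t\le\gamma^2vm_1/128$.

Now draw $\theta$ and the splits uniformly. Since $u_1=\Lambda m_1/\epsilon$, Lemma B.3 gives, for small $\epsilon$,
$$\mathbb E[\theta\widehat m]\le u_1\,\mathrm{TV}(\mathbf P_{+1},\mathbf P_{-1})\le3\Lambda^3\epsilon^2m_1\le m_1/128.$$
Also, $\mathbb E[\theta(3+\theta)/4]=1/4$ and $\eta_2/4-4\kappa_2\ge1/20-1/64\ge1/32$. Combining these bounds,
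$$\mathbb E[J(\pi_\theta)-J(\widehat\pi)]\ge\gamma^2vm_1\Big(\frac1{32}-\frac1{128}-\frac1{128}\Big)\ge\frac{\gamma^2\epsilon^{k+2}}{256}\,\gamma^{\ell(T(N)+1)}.$$
Some instance attains at least this average. Rescaling the rewards costs a factor of two. ∎

## C Proofs of the Corollaries and of the Table

Corollary 4.2 is immediate from (4).

For Corollary 4.1, $T$ is unbounded exactly when every $Y_j$ is finite. Since $Y_j\to\infty$, this holds exactly when $R_+$ and $R_-$ are finite everywhere. Both $\mathbb D(x)/x$ and $\mathbb D(1/x)$ are nondecreasing on $[1,\infty)$. Finiteness of $R_\pm$ is therefore equivalent to the two stated conditions. This also gives the first two rows of the table.

For power tails, $F_+(y)\asymp y^{p/(p-1)}$ and $F_-(y)\asymp y^{(r+1)/r}$. With a hard cap, $F_+(y)\asymp y$. In either case $\log Y_{j+1}=b\log Y_j+O(1)$. Since $Y_j\to\infty$, we obtain $\log Y_j\asymp b^j$ for $j\ge1$. Hence $T(N)=\log_b\log N+O(1)$. The symmetrized $\chi^2$ divergence has $p=2$ and $r=1$, so $b=4$.

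For $\mathbb D(x)=(x-1)\log x$, both $R_\pm(y)$ lie in $[e^y,e^{y+1}]$. For $\mathbb D(x)=x(x-1)-\log x$, the same bounds hold for $R_-$, and $F_+(y)\asymp y^2$. Thus $F$ is a composition of two maps $G$ satisfying $e^y\le G(y)\le e^{Ay}$ in the first case, and is one such map in the second.

Taking $A\ge2$, any such map satisfies $2AG(y)\le e^{2Ay}$ for $y\ge1$. A composition of $j$ of them, evaluated at $1$, therefore lies between exponential towers of heights $j$ and $j+O(1)$. This gives $T(N)=\frac12\log^*N+O(1)$ and $T(N)=\log^*N+O(1)$, respectively. ∎

## D Additional Related Works

**Lower bounds.** Foster et al. [2] assume coverage and realizability for all policies, whereas we require them only for $\Pi$. Their bound that grows without limit in the number of states uses data on unreachable states. Their bound for policy-induced data is capped by an exponential in the concentrability coefficient and the horizon. Jia et al. [3] characterize finite-horizon evaluation through the concentrability of an aggregated model determined by the value class. Our merged transitions are an aggregation in their sense. Liu et al. [10] prove hardness under partial coverage with $Q^\star$-realizability and completeness. The use of hidden behavior probabilities in setting $\ell=1$ is in the spirit of Robins and Ritov [16].

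**Minimax learning.** Confidence sets based on weighted average Bellman errors appear in [8, 9], and program (3) is taken from [1]. Our contribution to the upper bound is the weight class and its analysis. Other approaches without completeness use pushforward concentrability [4], learned weights and their matching losses [11], coercivity [13], or a model of the density ratio [7, 12].

**Trajectory data.** Complete trajectories permit polynomial rates when the values of a sufficiently rich family of policies are linearly realizable [14, 15]. Those results use both a stronger data model and a stronger representation assumption than ours.
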